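# Exact Thresholds for Worst-Case Scenario Methods in Two-Stage Optimization with Rare Zero-One Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage convex problems in which components fail independently with probability $p$, and in which failures can multiply the cost by a very large factor $\phi$. Sampling can require on the order of $\phi$ scenarios. Wasserstein and robust models try to avoid this by searching for harmful states near a few centers. We ask how conservative such a search must be, and measure conservatism by the inflated failure probability $q$ whose optimal cost the method can match. The answer is an exact threshold for every $p$. It equals $p\ln(1/p)/(1-p)$ if the metric may weight the components, and it is asymptotic to $\sqrt{8p/\ln(1/p)}$ for small $p$ if it may not. Above the threshold, a randomized distributionally robust model succeeds with a number of centers logarithmic in $\phi$. Below it, every adaptive method needs $\phi^{\Omega(1)}$ searches, even for linear recourse of size $O(\ln\phi)$. For single-commodity network design, we obtain a compact linear program with a bicriteria guarantee.

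## 1 Motivation

Power grids, pipelines and communication networks are designed against combinations of failures that almost never occur. Let $\boldsymbol\xi\in\{0,1\}^M$ record which of $M$ components have failed, and let $\mathbb P_{\boldsymbol p}$ be the distribution under which component $j$ fails independently with probability $p_j>0$. The designer wishes to solve

$$
v(\boldsymbol p)=\min_{\boldsymbol x\in\mathcal X}J_{\boldsymbol p}(\boldsymbol x),\qquad J_{\boldsymbol p}(\boldsymbol x)=c(\boldsymbol x)+\mathbb E_{\boldsymbol p}[\mathcal Q(\boldsymbol x,\boldsymbol\xi)].\tag{1}
$$

Here, $\mathcal X\subset\mathbb R^n$ is convex and compact, $c$ is the first-stage cost, and $\mathcal Q$ is the second-stage loss, typically the value of a conic program. We write $F=c+\mathcal Q$ and make two assumptions.

- **(A1)** $F$ is convex in $\boldsymbol x$ and nondecreasing in $\boldsymbol\xi$.
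- **(A2)** $1\le F\le\phi$, and $F$ is $\phi$-Lipschitz in $\boldsymbol x$ for a norm whose unit ball contains $\mathcal X$.

We call $\phi$ the *impact*. Events of probability $1/\phi$ can decide the optimal solution, although the input size grows only with $\ln\phi$.

Subramanyam, El Tonbari and Kim [1] treat such events by optimizing against a Wasserstein ball of radius $\varepsilon$ around observations $\hat{\boldsymbol\xi}^{(1)},\dots,\hat{\boldsymbol\xi}^{(N)}$. By [1, Lemma 1], their model is

$$
\mathop{\text{minimize}}_{\boldsymbol x\in\mathcal X,\ \alpha\ge0}\ c(\boldsymbol x)+\alpha\varepsilon+\frac1N\sum_{i=1}^N\max_{\boldsymbol\xi}\Big\{\mathcal Q(\boldsymbol x,\boldsymbol\xi)-\alpha\|\boldsymbol\xi-\hat{\boldsymbol\xi}^{(i)}\|\Big\}.\tag{2}
$$

Each inner problem looks for a harmful state near an observation, so the model reaches states that sampling would miss. Experiments in [1] with independent failures show clear gains over the sample average approximation. Nevertheless, the number of observations needed can remain nearly linear in the impact.

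**Example 1.** A unit demand is served over $M$ parallel links of common capacity $x\in[0,1]$. Each link fails with probability $p\le0.1$. Capacity costs $c(x)=Mx$, and unserved demand costs $2^M$ per unit, so we may take $\phi=M(2^M+1)$. The decision $x=1$ has expected cost at most $M+1$, even if the failure probability rises to $1/2$. In contrast, for any $\ell_r$-norm and any radius, both possibly chosen after seeing the data, the solution $\hat x$ of (2) satisfies

$$
\mathbb E[J_p(\hat x)]\ge\frac{p\,2^M}{M^2(N+1)}.\tag{3}
$$

The reason is that (2) never buys more capacity than the worst observation requires (see Appendix A).

Is this a defect of model (2), or of the idea of searching near samples? If some search of this kind removes the polynomial dependence on $\phi$, which metric should it use, and how conservative must it be?

## 2 Worst-Case Scenario Methods for Discrete Rare Events

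### 2.1 Scenario queries and inflated failure probabilities

We first isolate the operation on which (2) relies. Call a norm *symmetric* if it is invariant under permutations and sign changes of the coordinates. A *scenario query* specifies a decision $\boldsymbol x$, a center $\boldsymbol\zeta\in\{0,1\}^M$, positive weights $\boldsymbol\omega$, a symmetric norm, and a function $\Phi$ that is nondecreasing in its first argument and nonincreasing in its second. The value $\Phi=-\infty$ is allowed. The answer is an arbitrary maximizer $\boldsymbol\xi$ of

$$
\Phi\big(\mathcal Q(\boldsymbol x,\boldsymbol\xi),\ \|\boldsymbol\omega\circ(\boldsymbol\xi-\boldsymbol\zeta)\|\big),\tag{4}
$$

together with the function $\mathcal Q(\cdot,\boldsymbol\xi)$. Here, $\circ$ is the componentwise product. The query is *unweighted* if all weights equal one.

A *scenario method* is a randomized, adaptive algorithm that accesses $\mathcal Q$ only through such queries. It knows all other problem data, including $\boldsymbol p$, and has unlimited computing time. The subproblems of Wasserstein models of every order are scenario queries. So are those of budgeted robust optimization, and so is the evaluation of a single scenario. The definition therefore covers column-and-constraint generation for these models, as well as importance sampling driven by loss evaluations.

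We measure conservatism by a safety margin on the failure probabilities. For $\boldsymbol q\ge\boldsymbol p$, we ask for a decision $\hat{\boldsymbol x}$ with

$$
\mathbb E[J_{\boldsymbol p}(\hat{\boldsymbol x})]\le(1+\delta)\,v(\boldsymbol q).\tag{5}
$$

Its true cost should thus be essentially no larger than that of the best design for less reliable components.

### 2.2 Choice of the metric and size of the inflation

Section 2.2 of [1] proposes that rarer states should lie farther from the nominal one, and leaves the norm to the modeler. Our main result quantifies this choice. With $\Psi(\ell)=\ln(1-p+pe^\ell)$, define

$$
q_{\mathrm U}(p)=\inf_{\ell>0}\Big\{e^{-\ell}+(1-e^{-\ell})\frac{\Psi(\ell)}{\ell}\Big\},\qquad q_{\mathrm W}(p)=\frac{p\ln(1/p)}{1-p}.
$$

**Theorem 1 (Exact inflation thresholds).** *Fix $0<p<q<1$, and let all components fail with probability $p$. Let $q^\star=q_{\mathrm U}(p)$ if only unweighted queries are allowed, and $q^\star=q_{\mathrm W}(p)$ otherwise.*

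*(i) If $q>q^\star$, then for every $\delta\in(0,1)$ a scenario method achieves (5) on all instances. Its number of queries is polynomial in $n$, $\ln\phi$ and $1/\delta$, and is independent of $M$.*

*(ii) If $q<q^\star$, then there exist $\nu>0$ and arbitrarily large $\phi$ such that every scenario method with at most $\phi^\nu$ queries has $\mathbb E[J_p(\hat x)]\ge\phi^\nu v(q)$ on some instance of impact $\phi$. In this instance $n=1$, and $\mathcal Q$ is the value of a linear program with uncertain right-hand sides and $O(\ln\phi)$ variables and constraints.*

*Moreover, $q_{\mathrm U}(p)\sim\sqrt{8p/\ln(1/p)}$ as $p\to0$.*

**Proof.** See Appendix B. ∎

The implied constants depend on $p$ and $q$. Without weights, a designer must plan for roughly the square root of the true failure probability, whatever the norm, radius or Wasserstein order. With weights, a logarithmic factor suffices.

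**Table 1.** Threshold inflation factors.

| $p$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-6}$ |
|---|---|---|---|---|
| Unweighted, $q_{\mathrm U}(p)/p$ | 10.4 | 29.6 | 84.3 | 707 |
| Weighted, $q_{\mathrm W}(p)/p$ | 4.7 | 6.9 | 9.2 | 13.8 |

### 2.3 Contributions

General sampling bounds for two-stage problems grow polynomially with the ratio of second- to first-stage costs, and this is unavoidable for black-box distributions [2, 3]. Decision scaling gives polynomial savings for rare chance constraints under tail and scaling assumptions [4]. The conservatism of Wasserstein balls for tail risk is analyzed in [5]. These two works use tail behavior that has no direct counterpart for zero-one parameters.

Among network problems, all-terminal unreliability [6] and two-terminal reliability [7] have fully polynomial randomized approximation schemes. The rare event relevant here, two-terminal *un*reliability, is #BIS-hard to approximate [8]. Optimization under random parity constraints estimates general sums without any inflation [9], but such constraints are not of the form (4) and destroy network structure.

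The nearest work is that of Barvinok and Samorodnitsky, who estimate the cardinality of a set family from its distance to random points [10] and from its maximum weight under random weights [11]. They obtain sharp bounds for the Hamming distance, and prove that logistic weights are best among independent, identically distributed ones, with a logarithmic loss per element. Perturb-and-MAP methods bound partition functions in a similar way [12, 13].

We take two ideas from this literature. The first is the use of random weights, analyzed by induction over coordinates. The first inequality of Theorem 2 is a monotone variant of the Weibull bound of Balog et al. [13], and its unweighted case is close to Talagrand's one-sided inequality on the two-point space [14]. The second is the contrast between Hamming balls and random codes [10], on which our lower bound builds. To our knowledge, neither threshold was known, nor was a matching lower bound against methods that choose arbitrary weights adaptively.

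Our main contributions are the following.

1. We construct ambiguity sets with random metrics whose worst-case expectation is sandwiched between $J_{\boldsymbol p}$ and $J_{\boldsymbol q}$. The number of centers is logarithmic in the impact, and $\boldsymbol p$ may be estimated from data.
2. We prove that no scenario method achieves a smaller inflation. The bounds match for every $p$, with and without weights.
3. For single-commodity network design, we replace the queries by one compact linear program.

Section 3 presents the model, Section 4 the lower bound, and Section 5 the network application. All proofs are collected in the appendices.

**Notation.** We write $[M]=\{1,\dots,M\}$, $[y]_+=\max\{y,0\}$, and $\mathbf e$ for the vector of ones. A scalar $p$ in place of $\boldsymbol p$ stands for $p\mathbf e$. Binary vectors are identified with sets, and $\boldsymbol w^{\boldsymbol\xi}=\prod_{j\in\boldsymbol\xi}w_j$. A set family is *increasing* if it is closed under supersets. For nonnegative vectors, $\boldsymbol y\preceq\boldsymbol y'$ means that $\boldsymbol y\le\boldsymbol y'$ after both are sorted. This implies $\|\boldsymbol y\|\le\|\boldsymbol y'\|$ for every symmetric norm.

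## 3 Ambiguity Sets with Random Metrics

A vector of *discounts* $\boldsymbol w\in(0,1]^M$ determines a center $\boldsymbol\zeta=\{j:w_j=1\}$ and a metric $d(\boldsymbol\xi,\boldsymbol\xi')=\sum_j\omega_j|\xi_j-\xi'_j|$. Here, $\omega_j=\ln(1/w_j)$ for $j\notin\boldsymbol\zeta$, and the other weights are arbitrary positive numbers. We use a transport ball in which the cost of moving mass grows exponentially with distance:

$$
\mathcal P(\boldsymbol w)=\Big\{\text{distributions }\mathbb Q:\ \sum_{\boldsymbol\xi\ne\boldsymbol\zeta}\mathbb Q(\boldsymbol\xi)\,e^{d(\boldsymbol\xi,\boldsymbol\zeta)}\le1\Big\}.
$$

Let $Z(f,\boldsymbol w)$ be the largest expectation of $f$ over $\mathcal P(\boldsymbol w)$.

**Lemma 1.** *If $f$ is nonnegative and nondecreasing, then*

$$
\max_{\boldsymbol\xi}\boldsymbol w^{\boldsymbol\xi}f(\boldsymbol\xi)\ \le\ Z(f,\boldsymbol w)=f(\boldsymbol\zeta)+\max_{\boldsymbol\xi\ge\boldsymbol\zeta}\boldsymbol w^{\boldsymbol\xi}\big(f(\boldsymbol\xi)-f(\boldsymbol\zeta)\big)\ \le\ \mathbb E_{\boldsymbol w}[f].
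$$

The last term is the expectation of $f$ when the discounts are used as failure probabilities. We now draw the discounts at random. For $a\in(0,1]$, call a random variable $w\in(0,1]$ *$(a,p)$-admissible* if

$$
\mathbb E\big[\max\{1,rw\}^{-a}\big]\le(1-p+pr)^{-a}\qquad\text{for all }r\ge1.\tag{6}
$$

**Theorem 2 (Two-sided bound).** *Let $w_1,\dots,w_M$ be independent, where $w_j$ is $(a,p_j)$-admissible and $\mathbb E[w_j]\le q_j\le1$. Every positive nondecreasing $f$ satisfies*

$$
\mathbb E\big[Z(f,\boldsymbol w)^{-a}\big]\le\big(\mathbb E_{\boldsymbol p}[f]\big)^{-a}\qquad\text{and}\qquad\mathbb E\big[Z(f,\boldsymbol w)\big]\le\mathbb E_{\boldsymbol q}[f].
$$

**Proof.** See Appendix B. ∎

A Monte Carlo sample usually misses a rare loss altogether. The negative moment bound shows that $Z$ seldom underestimates the expected loss by much, however rare the loss is.

### 3.1 Weighted and unweighted constructions

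Theorem 2 reduces the design of the metric to a scalar problem: find an admissible variable with small mean.

**Proposition 1.** *The following laws are $(a,p)$-admissible.*

*(i) The weighted law, given by $\Pr[w<1/r]=(1-p)(1-p+pr)^{-1-a}$ for $r\ge1$. It satisfies $\mathbb E[w]\le(1+a)q_{\mathrm W}(p)$ and $\Pr[w\ge s]\le(1+a)p/s$ for $s\in(0,1]$.*

*(ii) For $\ell>0$, the unweighted law, under which $w=1$ with probability $u=(1-e^{-a\Psi(\ell)})/(1-e^{-a\ell})$ and $w=e^{-\ell}$ otherwise. Its mean can be made arbitrarily close to $q_{\mathrm U}(p)$ by the choice of $\ell$ and $a$.*

**Proof.** See Appendix B. ∎

Under the weighted law, the center is an ordinary sample from $\mathbb P_{\boldsymbol p}$, and each surviving component receives a random weight. As $a\to0$, these weights become shifted logistic variables truncated at zero. Under the unweighted law, the center is drawn with a larger failure probability, and $d$ can be taken to be $\ell$ times the Hamming distance.

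### 3.2 Finite sample guarantees

Draw independent copies $\boldsymbol w^{(1)},\dots,\boldsymbol w^{(K)}$ of $\boldsymbol w$ and solve the convex problem

$$
\hat v=\min_{\boldsymbol x\in\mathcal X}\hat J(\boldsymbol x),\qquad\hat J(\boldsymbol x)=c(\boldsymbol x)+\frac1K\sum_{k=1}^K\ \sup_{\mathbb Q\in\mathcal P(\boldsymbol w^{(k)})}\mathbb E_{\mathbb Q}[\mathcal Q(\boldsymbol x,\boldsymbol\xi)].\tag{7}
$$

**Theorem 3 (Number of centers).** *Let $\boldsymbol w$ be as in Theorem 2, let $\delta\in(0,1/6]$ and $\beta\in(0,1)$, and suppose that*

$$
K\ge\frac{n\ln(3\phi/\delta)+\ln(1/\beta)}{a\delta}.
$$

*Then $\mathbb E[\hat v]\le v(\boldsymbol q)$. Moreover, with probability at least $1-\beta$, we have $\hat J(\boldsymbol x)\ge(1-3\delta)J_{\boldsymbol p}(\boldsymbol x)$ for all $\boldsymbol x\in\mathcal X$.*

**Proof.** See Appendix B. ∎

If $\boldsymbol p$ is unknown, the data need only reveal the failure rates of single components.

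**Corollary 1 (Data-driven model).** *Let $\hat p_j$ be the failure frequency of component $j$ in $N$ independent observations. Take $K$ as in Theorem 3, and use the weighted law with $a=\delta$ and with $p_j$ replaced by*

$$
\bar p_j=\min\Big\{1,\ (1+\delta)\hat p_j+\frac{2\ln(M/\beta)}{\delta N}\Big\}.
$$

*For every $N$, we have $\hat J\ge(1-3\delta)J_{\boldsymbol p}$ on $\mathcal X$ with probability at least $1-2\beta$. If $N\ge2\ln(M/\beta)/(\delta^2\min_jp_j)$, then also $\mathbb E[\hat v]\le v(\boldsymbol q)$ with $q_j=\min\{1,(1+4\delta)q_{\mathrm W}(p_j)\}$.*

**Example 1 (continued).** Take $\delta=1/6$ and $\beta=1/\phi$. Since $p\le0.1$, Corollary 1 applies with $q\le1/2$. The solution of (7) therefore has expected cost $O(M)$ with $N=O(M/p)$ observations and $K=O(M)$ centers. By (3), model (2) needs $\Omega(p2^M/M^3)$ observations to do as well.

**Remark 1 (Dependent failures).** Suppose that the conditional failure probability of component $j$, given $\xi_1,\dots,\xi_{j-1}$, never exceeds $p_j$. The true distribution is then stochastically dominated by $\mathbb P_{\boldsymbol p}$, so the cost certificate of Theorem 3 remains valid.

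## 4 Lower Bounds for Adaptive Methods

We hide a relatively likely failure mode behind a much less likely *decoy*. The decoy must be at least as close to the center as the hidden mode, whichever center and weights the method chooses. The following lemma provides the building block.

**Lemma 2 (Decoys).** *Let $q<q^\star$. There is $\gamma_0>0$ such that, for every $\eta>0$, there are arbitrarily large $M_0$ and nonempty increasing families $\mathcal D,\mathcal H\subseteq\{0,1\}^{M_0}$ with the following properties.*

*(a) $\mathbb P_q(\mathcal D)\le e^{-\gamma_0M_0}\,\mathbb P_p(\mathcal H)$.*

*(b) Fix $\boldsymbol z\in\mathbb R_+^{M_0}$, binary in the unweighted case, and permute the coordinates by a uniformly random $\pi$. With probability at least $1-\eta$, some $D\in\mathcal D$ satisfies $\boldsymbol z\circ D\preceq\boldsymbol z\circ H$ for all $H\in\pi\mathcal H$.*

**Proof.** See Appendix B. ∎

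The decoy $\mathcal D$ is generated by a random covering code. The hidden family $\mathcal H$ requires prescribed fractions of several blocks to fail. One block suffices against unweighted queries. Against weighted queries we use many blocks, with fractions ranging from $p$ to $1$ and sizes that mirror the law in Proposition 1(i). This choice makes the two bounds meet.

To prove Theorem 1(ii), we combine many independent copies of one gadget of constant size. The combined decoy may ignore a small fraction of the copies. This makes the hidden mode exponentially hard to detect while keeping the recourse problem small.

## 5 Single-Commodity Network Design

Scenario queries are NP-hard in general. For network flows they can be avoided, at the price of a further approximation.

Consider a directed network with $M$ failure-prone arcs and a unit demand between two terminals. Capacities $\boldsymbol x\in[0,1]^M$ cost $\boldsymbol c^\top\boldsymbol x$ with $\boldsymbol c\ge\boldsymbol0$. The loss is

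$$
\mathcal Q(\boldsymbol x,\boldsymbol\xi)=g\big[1-\mathrm{flow}(\boldsymbol x\circ(\mathbf e-\boldsymbol\xi))\big]_+,
$$

where $\mathrm{flow}(\cdot)$ is the maximum flow under the given capacities. We assume that the terminals are connected, and that $g$ and the cost of every path between them are at least one. Then (A1) and (A2) hold with $\phi=\|\boldsymbol c\|_1+Mg$ and the $\infty$-norm.

Fix $\gamma\in(0,1/2]$, and put $\lambda=1-\gamma$ and $\sigma_t=(1-e^{-\lambda})e^{-\lambda t}$. Draw $K=\lceil6(M+1)\ln(18\phi)\rceil$ discount vectors from the weighted law with $a=1$, and let $z^{(k)}_j=\ln(1/w^{(k)}_j)$. Consider

$$
\mathop{\text{minimize}}_{\boldsymbol x\in[0,1]^M}\ \boldsymbol c^\top\boldsymbol x+\frac gK\sum_{k=1}^K\sum_{t=1}^{\lceil2\ln\phi\rceil}\sigma_t\Big[1-\mathrm{flow}\big(\min\{\boldsymbol x,\boldsymbol z^{(k)}/t\}\big)\Big]_+ .\tag{8}
$$

With one flow per term, (8) is a linear program with $O(M^2\ln^2\phi)$ variables and constraints. Each term is an inner problem of (2) with a random metric and $\alpha=g/t$, rewritten by the capacity truncation used in flow interdiction [15].

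**Theorem 4 (Compact approximation).** *Let $\boldsymbol x^\star$ solve (8), and put $\hat{\boldsymbol x}=\min\{\mathbf e,2\boldsymbol x^\star/\gamma\}$. Then*

$$
\mathbb E[J_{\boldsymbol p}(\hat{\boldsymbol x})]\le\frac{22}\gamma\,v(\boldsymbol q),\qquad q_j=\min\{1,\ 2p_j^{1-\gamma}/\gamma\}.
$$

**Proof.** See Appendix B. ∎

If $p_{\min}=\min_jp_j\le e^{-2}$, the choice $\gamma=1/\ln(1/p_{\min})$ makes both the cost factor and the inflation factor $O(\ln(1/p_{\min}))$. Neither depends on the size of the network or on the penalty $g$.

## 6 Conclusions

For monotone losses and independent failures, searching for harmful states near random centers reduces the dependence on the impact from polynomial to logarithmic. The price is an inflation of the failure probabilities, which we have determined exactly. The best inflation is reached with an exponential transport cost and a metric that is redrawn for every center.

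Our results leave the boundary case $q=q^\star$ undecided. The lower bound concerns access through scenario queries, and does not restrict algorithms that inspect the recourse matrices. We also do not know whether Theorem 4 extends to multi-commodity flows with routing costs.

## Appendix A Extended discussion of Example 1

We prove (3) for every symmetric norm. Put $g=2^M$, and let $S(\boldsymbol\xi)$ be the number of surviving links, so that $\mathcal Q(x,\boldsymbol\xi)=g[1-xS(\boldsymbol\xi)]_+$. Let $S_i=S(\hat{\boldsymbol\xi}^{(i)})$ and $m=\min_iS_i$.

Suppose that $m\ge1$ and $x\ge1/m$. If $k$ of the $S_i$ survivors of observation $i$ fail in $\boldsymbol\xi$, then

$$
\mathcal Q(x,\boldsymbol\xi)\le\frac k{S_i}\,g,\qquad\|\boldsymbol\xi-\hat{\boldsymbol\xi}^{(i)}\|\ge\frac k{S_i}\,\|\mathbf e-\hat{\boldsymbol\xi}^{(i)}\|.
$$

The second bound follows by averaging over permutations of the survivors. Both bounds are tight at $\boldsymbol\xi=\hat{\boldsymbol\xi}^{(i)}$ and at $\boldsymbol\xi=\mathbf e$. The $i$th maximum in (2) therefore equals $[g-\alpha\|\mathbf e-\hat{\boldsymbol\xi}^{(i)}\|]_+$ for all $x\ge1/m$. Since capacity is costly, $\hat x\le1/m$.

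Let $\Pi(k)=\mathbb P_p(S\le k)$. Every state with $S\le m-1$ incurs a loss of at least $g/M$. Comparing consecutive binomial probabilities gives $\Pi(m)\le(M/p)\Pi(m-1)$. Hence $J_p(\hat x)\ge gpM^{-2}\,\Pi(m)$. This also holds for $m=0$, since $J_p\ge g\Pi(0)$.

Finally, $\mathbb E[\Pi(m)]$ is the probability that a fresh observation has no more survivors than any of the first $N$. By exchangeability, it is at least $1/(N+1)$. This proves (3).

## Appendix B Proofs

**Proof of Lemma 1.** The masses $\mathbb Q(\boldsymbol\xi)$, $\boldsymbol\xi\ne\boldsymbol\zeta$, range over a simplex. Each nonzero vertex moves mass $e^{-d(\boldsymbol\xi,\boldsymbol\zeta)}$ to a single state $\boldsymbol\xi$. Replacing $\boldsymbol\xi$ by $\boldsymbol\xi\cup\boldsymbol\zeta$ does not decrease $f$ or increase the distance, and $e^{-d(\boldsymbol\xi,\boldsymbol\zeta)}=\boldsymbol w^{\boldsymbol\xi}$ for $\boldsymbol\xi\ge\boldsymbol\zeta$. This gives the formula.

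The lower bound follows from $f(\boldsymbol\zeta)\ge0$ and $\boldsymbol w^{\boldsymbol\xi\cup\boldsymbol\zeta}=\boldsymbol w^{\boldsymbol\xi}\le1$. For the upper bound, note that a sample from $\mathbb P_{\boldsymbol w}$ always contains $\boldsymbol\zeta$, and contains $\boldsymbol\xi$ with probability $\boldsymbol w^{\boldsymbol\xi}$. ∎

**Proof of Theorem 2.** The function $\boldsymbol w\mapsto\mathbb E_{\boldsymbol w}[f]$ is multilinear and nondecreasing. The second inequality therefore follows from Lemma 1 and independence.

For the first, put $W(f)=\max_{\boldsymbol\xi}\boldsymbol w^{\boldsymbol\xi}f(\boldsymbol\xi)$. By Lemma 1, it suffices to show that $\mathbb E[W(f)^{-a}]\le(\mathbb E_{\boldsymbol p}[f])^{-a}$. We use induction on $M$, the case $M=0$ being trivial.

Let $f_0\le f_1$ be the restrictions of $f$ to $\xi_1=0$ and $\xi_1=1$, and let $m_0\le m_1$ be their means. Then

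$$
W(f)^{-a}=\min\{W(f_0)^{-a},\ w_1^{-a}W(f_1)^{-a}\}.
$$

The expectation of a minimum is at most the minimum of the expectations. With $r=m_1/m_0\ge1$, the induction hypothesis thus gives

$$
\mathbb E[W(f)^{-a}\mid w_1]\le m_0^{-a}\max\{1,rw_1\}^{-a}.
$$

By (6), the mean of the right-hand side is at most $((1-p_1)m_0+p_1m_1)^{-a}$. ∎

**Proof of Proposition 1.** (i) Put $V=1/w$. Then

$$
\mathbb E[\min\{r,V\}^a]=1+\int_1^r\frac{as^{a-1}(1-p)}{(1-p+ps)^{1+a}}\,ds=\Big(\frac r{1-p+pr}\Big)^a.
$$

Division by $r^a$ gives (6) with equality. Next, let $y=(1-p)/(1-p+p/s)$. By Bernoulli's inequality,

$$
\Pr[w\ge s]\le1-y^{1+a}\le(1+a)(1-y)=\frac{(1+a)p}{p+(1-p)s}.
$$

This is at most $(1+a)p/s$. The bound on the mean follows from

$$
q_{\mathrm W}(p)=\int_0^1\frac{p}{p+(1-p)s}\,ds.\tag{9}
$$

(ii) With $y=\ln r$, condition (6) reads

$$
-\frac1a\ln\big(ue^{-ay}+(1-u)e^{-a[y-\ell]_+}\big)\ge\Psi(y),\qquad y\ge0.
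$$

Equality holds at $y=0$ and $y=\ell$. Between these points, the left side is concave and $\Psi$ is convex. Beyond $\ell$, the left side has slope one and $\Psi'\le1$. This proves (6). The mean is $e^{-\ell}+(1-e^{-\ell})u$, and $u\to\Psi(\ell)/\ell$ as $a\to0$. ∎

**Proof of Theorem 3.** We have $\hat J(\boldsymbol x)=K^{-1}\sum_kZ_k$ with $Z_k=Z(F(\boldsymbol x,\cdot),\boldsymbol w^{(k)})$. Applying Theorem 2 at a minimizer of $J_{\boldsymbol q}$ gives $\mathbb E[\hat v]\le v(\boldsymbol q)$.

For fixed $\boldsymbol x$, the inequality of arithmetic and geometric means, Markov's inequality and Theorem 2 give

$$
\Pr\big[\hat J(\boldsymbol x)\le e^{-\delta}J_{\boldsymbol p}(\boldsymbol x)\big]\le\Pr\Big[\prod_k\big(J_{\boldsymbol p}(\boldsymbol x)/Z_k\big)^a\ge e^{a\delta K}\Big]\le e^{-a\delta K}.
$$

The set $\mathcal X$ contains a $(\delta/\phi)$-net with at most $(3\phi/\delta)^n$ points. With probability at least $1-\beta$, we have $\hat J\ge e^{-\delta}J_{\boldsymbol p}$ on the whole net. Both functions are $\phi$-Lipschitz and $J_{\boldsymbol p}\ge1$. Hence $\hat J\ge e^{-\delta}J_{\boldsymbol p}-2\delta\ge(1-3\delta)J_{\boldsymbol p}$ on $\mathcal X$. ∎

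**Proof of Corollary 1.** We have $\mathbb E[e^{-\delta N\hat p_j}]\le\exp(-Np_j(1-e^{-\delta}))$ and $1-e^{-\delta}\ge\delta/(1+\delta)$. Markov's inequality then gives $\Pr[\bar p_j<p_j]\le\beta/M$. An $(a,\bar p_j)$-admissible variable is $(a,p_j)$-admissible whenever $\bar p_j\ge p_j$. The first claim follows from Theorem 3, conditionally on the data.

The estimates $\bar p_j$ are independent, so each $\boldsymbol w^{(k)}$ also has independent entries unconditionally. By (9), $q_{\mathrm W}$ extends to a concave nondecreasing function on $[0,1]$ that vanishes at zero. The condition on $N$ gives $\mathbb E[\bar p_j]\le(1+2\delta)p_j$, and hence

$$
\mathbb E[w_j]\le(1+\delta)(1+2\delta)q_{\mathrm W}(p_j)\le(1+4\delta)q_{\mathrm W}(p_j).
$$

The second inequality of Theorem 2, which does not use admissibility, completes the proof. ∎

**Proof of Lemma 2.** Fix an irrational $q'\in(q,q^\star)$, and note that $q^\star<1$. We will choose an integer $R\ge2$, then an integer $L$, and finally let $m\to\infty$, with $M_0=RLm$. A *ranking* is an ordered partition of $[M_0]$ into classes $C_1,\dots,C_R$ of size $Lm$.

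*Step 1: decoys.* A *profile* is a nonzero vector $\boldsymbol\kappa\in\mathbb R_+^R$. With $\bar\kappa=R^{-1}\sum_s\kappa_s$ and $0\ln0=0$, define

$$
\Gamma(\boldsymbol\kappa)=\frac1R\sum_{s=1}^R\kappa_s\ln\frac{q'\kappa_s}{\bar\kappa}.
$$

Let $k_s=\kappa_sm+O(1)$ be nonnegative integers with sum $k$. Take $L$ so large that $Lm-k_s\ge Lm\,q/q'$ for all $s$ and all large $m$. For a given ranking, a uniformly random $k$-set has exactly $k_s$ elements in each $C_s$ with probability

$$
\varrho=\binom{M_0}k^{-1}\prod_s\binom{Lm}{k_s}\ \ge\ \frac{k!}{\prod_sk_s!}\Big(\frac q{Rq'}\Big)^k.
$$

There are at most $R^{M_0}$ rankings. By a union bound, some list of $\lceil M_0\ln R/\varrho\rceil$ sets of size $k$ contains a set with these class counts for *every* ranking. Let $\mathcal D_{\boldsymbol\kappa}$ consist of the supersets of the listed sets. Each listed set fails entirely with probability $q^k$ under $\mathbb P_q$. Stirling's formula therefore gives

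$$
\ln\mathbb P_q(\mathcal D_{\boldsymbol\kappa})\le\sum_sk_s\ln\frac{Rq'k_s}k+O(\ln m)=Rm\,\Gamma(\boldsymbol\kappa)+o(m).\tag{10}
$$

*Step 2: the hidden family.* Take $\boldsymbol\rho\in\mathbb R_+^R$ with $\sum_r\rho_r\le1$, and put $b_r=\lfloor\rho_rm\rfloor$. Choose disjoint blocks $I_r\subseteq[M_0]$ of size $Rb_r$, and define

$$
\mathcal H=\{H:\ |H\cap I_r|\ge rb_r\text{ for all }r\in[R]\}.
$$

Let $\Lambda(t)=t\ln\frac tp+(1-t)\ln\frac{1-t}{1-p}$ for $t\ge p$, and $\Lambda(t)=0$ for $t<p$. By independence of the blocks and Stirling's formula,

$$
\ln\mathbb P_p(\mathcal H)\ge-Rm\,E(\boldsymbol\rho)-o(m),\qquad E(\boldsymbol\rho)=\sum_r\rho_r\Lambda(r/R).\tag{11}
$$

Fix a ranking. The number of elements of $\pi(I_r)$ in $C_1\cup\dots\cup C_s$ is hypergeometric, with mean $sb_r$ and variance at most $Rb_r$. By Chebyshev's inequality, with probability $1-O(1/m)$ it is at most $(s+1)b_r$ for all $r$ and $s$. On this event, for every $s\in[R]$, each $H\in\pi\mathcal H$ has at least

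$$
h_s=\sum_rb_r[r-s-1]_+
$$

elements in $C_{s+1}\cup\dots\cup C_R$.

*Step 3: comparison.* Given $\boldsymbol z$, form a ranking by sorting the coordinates in nondecreasing order of $z_j$. The relation $\boldsymbol z\circ D\preceq\boldsymbol z\circ H$ holds if $|D\cap T|\le|H\cap T|$ for every nonempty level set $T=\{j:z_j>\tau\}$, $\tau\ge0$.

Let $C_s$ be the first class that meets $T$. Then $T$ contains all later classes. On the event of Step 2, the listed set $D$ with class counts $k_1,\dots,k_R$ thus satisfies $|D\cap T|\le|H\cap T|$ whenever

$$
\sum_{s'\ge s}k_{s'}\le h_s.\tag{12}
$$

In the weighted case, we need one profile that satisfies (12) for all $s$. A binary $\boldsymbol z$ has at most one nonempty level set. In the unweighted case, we may therefore use a separate profile for each $s$ and let $\mathcal D$ be the union of the $R$ resulting families. In both cases, (b) then holds for large $m$. By (10) and (11), property (a) holds for large $m$, with $\gamma_0$ independent of $\eta$, provided that each profile satisfies

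$$
\Gamma(\boldsymbol\kappa)<-E(\boldsymbol\rho).\tag{13}
$$

It remains to choose $R$, $\boldsymbol\rho$ and the profiles.

*Step 4: the weighted case.* Define the nonincreasing function

$$
\chi(u)=\min\Big\{1,\ \frac{p\,[1-u]_+}{(1-p)u}\Big\},\qquad u>0.
$$

Direct integration gives $\int_0^1\chi=q_{\mathrm W}(p)$ and $\Lambda(t)=-\int_0^t\ln\chi$. Set

$$
\rho_r=\chi\Big(\frac rR\Big)-\chi\Big(\frac{r+1}R\Big),\qquad k_s=\sum_{r\ge s+2}b_r.
$$

Then (12) holds with equality for every $s$, and the profile is $\kappa_s=\chi((s+2)/R)$. Since $\sum_{r\ge Ru}\rho_r\le\chi(u)$, we have

$$
E(\boldsymbol\rho)=-\int_0^1\Big(\sum_{r\ge Ru}\rho_r\Big)\ln\chi(u)\,du\le-\int_0^1\chi\ln\chi.
$$

On the other hand, convergence of Riemann sums gives

$$
\lim_{R\to\infty}\Gamma(\boldsymbol\kappa)=\int_0^1\chi\ln\chi+q_{\mathrm W}(p)\ln\frac{q'}{q_{\mathrm W}(p)}.
$$

The last term is negative, so (13) holds for large $R$.

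*Step 5: the unweighted case.* We first find $t\in(p,1)$ and $\Delta>0$ such that

$$
(t-u)\ln\frac{1-u}{q'-u}\ge\Lambda(t)+\Delta\qquad\text{for all }u\in[0,q').\tag{14}
$$

Substitute $\ell=\ln\frac{1-u}{q'-u}$, which ranges over $[\ln(1/q'),\infty)$. Its inverse is $u(\ell)=1-(1-q')/(1-e^{-\ell})$, so that $q'=e^{-\ell}+(1-e^{-\ell})u(\ell)$.

Because $q'<q_{\mathrm U}(p)$, the function $\Psi(\ell)-\ell u(\ell)$ is positive. It tends to infinity, since $\Psi(\ell)\ge\ell+\ln p$ and $u(\ell)<q'$. It therefore attains a minimum $\Delta>0$ at some $\ell^\star$. Put $t=\Psi'(\ell^\star)\in(p,1)$. The tangent of $\Psi$ at $\ell^\star$ is $t\ell-\Lambda(t)$.

The function $\ell/(1-e^{-\ell})=\frac\ell2+\frac\ell2\coth\frac\ell2$ is convex, because $(y\coth y)''=2(y\coth y-1)/\sinh^2y\ge0$. Hence $t\ell-\Lambda(t)-\ell u(\ell)$ is convex. At $\ell^\star$, it has the same value and derivative as $\Psi(\ell)-\ell u(\ell)$, so it is also minimized there. This proves (14), and shows in particular that $t>u$ for all $u<q'$.

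Choose $R$ so large that $r=\lceil Rt\rceil+2$ satisfies $r\le R$ and $\Lambda(r/R)<\Lambda(t)+\Delta$. Let $\rho_r=1$, with all other entries zero. Fix $s\in[R]$ and put $u=(s-1)/R$. Then $h_s\ge Rm(t-u)$, and $u\ne q'$ by irrationality. We take $k_{s'}=\lfloor\kappa_{s'}m\rfloor$ with the following profile.

- If $u<q'$, let $\kappa_{s'}=\frac{t-u}{q'-u}$ for $s'<s$, and $\kappa_{s'}=\frac{t-u}{1-u}$ for $s'\ge s$. Then (12) holds. Moreover, $\bar\kappa=q'\frac{t-u}{q'-u}$, so $\Gamma(\boldsymbol\kappa)=-(t-u)\ln\frac{1-u}{q'-u}$. Now (13) follows from (14).
- If $u>q'$, let $\kappa_{s'}=A$ for $s'<s$, and $\kappa_{s'}=0$ otherwise. Then (12) is trivial, and $\Gamma(\boldsymbol\kappa)=uA\ln(q'/u)$ satisfies (13) for a large constant $A$.

Only finitely many profiles are used, so a single $L$ serves in Step 1. ∎

**Proof of Theorem 1(i).** By Proposition 1, there is an admissible law of the required type with mean at most $q$, where $a$ depends only on $p$ and $q$. Form (7) as in Theorem 3, with $\delta\le1/6$ and $\beta=\delta/\phi$.

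Each term of $\hat J(\boldsymbol x)$ can be evaluated with two queries. The choice $\Phi(y,d)=-d$ returns $\mathcal Q(\boldsymbol x,\boldsymbol\zeta)$. The choice $\Phi(y,d)=e^{-d}[y-\mathcal Q(\boldsymbol x,\boldsymbol\zeta)]_+$ returns the maximum in Lemma 1. In the unweighted case, we replace $e^{-d}$ by $e^{-\ell d}$.

A continuous convex function on a known compact convex subset of $\mathbb R^n$ can be minimized to within a fraction $\epsilon$ of its range from a number of function values polynomial in $n$ and $\ln(1/\epsilon)$ [16]. With the stated number of queries, we thus find $\hat{\boldsymbol x}$ with $\hat J(\hat{\boldsymbol x})\le\hat v+\delta$. Since $v(q)\ge1$, Theorem 3 gives

$$
\mathbb E[J_p(\hat{\boldsymbol x})]\le\frac{v(q)+\delta}{1-3\delta}+\beta\phi=(1+O(\delta))\,v(q).
$$

Rescaling $\delta$ completes the proof. ∎

**Proof of Theorem 1(ii).** Take $\gamma_0$ from Lemma 2, and choose $\eta\in(0,1/4]$ with $2\eta\ln(1/p)\le\gamma_0/4$. Fix corresponding families $\mathcal D,\mathcal H$ with $M_0\ge8/\gamma_0$, and put $\theta=\mathbb P_p(\mathcal H)\ge p^{M_0}$.

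*The instances.* Use $G$ groups of $M_0$ components, where $G$ is large, and put $B=e^{\eta^2G}$. Draw independent uniform permutations $\pi_1,\dots,\pi_G$, and define three increasing families.

- $\mathcal A_0$ contains the states whose restrictions to at least $(1-2\eta)G$ groups lie in $\mathcal D$.
- $\mathcal H^\star$ contains the states whose restriction to group $i$ lies in $\pi_i\mathcal H$ for every $i$.
- $\mathcal A_1=\mathcal A_0\cup\mathcal H^\star$.

Then $\mathbb P_p(\mathcal A_1)\ge\theta^G$, whereas Lemma 2(a) gives

$$
\mathbb P_q(\mathcal A_0)\le2^G\big(e^{-\gamma_0M_0}\theta\big)^{(1-2\eta)G}\le\big(2e^{-\gamma_0M_0/4}\theta\big)^G\le B^{-2}\theta^G.
$$

Let $g=B^2\theta^{-G}$. For $b\in\{0,1\}$, instance $b$ has

$$
\mathcal X=[0,1],\qquad c(x)=1+Bx,\qquad\mathcal Q(x,\boldsymbol\xi)=g\big[\mathbb I[\boldsymbol\xi\in\mathcal A_b]-x\big]_+.
$$

Both instances satisfy (A1) and (A2) with $\phi=1+B+g$, and $\ln\phi=\Theta(G)$. In instance 0, we have $v(q)\le2$ and $J_p(x)\ge Bx$. In instance 1, we have $v(q)\le2B$ and $J_p(x)\ge B^2(1-x)$.

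*The recourse is a small linear program.* The indicator of $\mathcal A_b$ is computed by a circuit with $O(G)$ wires and gates of the form "at least $k$ inputs equal one." For a gate with inputs $y_i$, introduce nonnegative variables $y,\tau,\mu_i$ and the constraints

$$
y\ge k\tau+\sum_i\mu_i-k+1,\qquad\mu_i\ge y_i-\tau.
$$

The least feasible $y$ is $[\Sigma-k+1]_+$, where $\Sigma$ is the sum of the $k$ largest inputs. This is nondecreasing in the inputs, and equals the gate value on binary inputs. Minimizing $gy'$ subject to all these constraints, $y'\ge y_{\rm output}-x$ and $y'\ge0$ therefore yields $\mathcal Q$.

*One query rarely distinguishes the instances.* Fix a query, and put $\boldsymbol z=\boldsymbol\omega\circ(\mathbf e-\boldsymbol\zeta)$. Call a group *good* if the event in Lemma 2(b) holds for its part of $\boldsymbol z$. The groups are independent. By Hoeffding's inequality, at least $(1-2\eta)G$ of them are good, except with probability at most $e^{-2\eta^2G}=B^{-2}$.

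Suppose that this many groups are good, and let $D$ be the union of the sets they supply. Then $\boldsymbol\zeta\cup D\in\mathcal A_0$. Its distance from $\boldsymbol\zeta$ satisfies

$$
\|\boldsymbol z\circ D\|\le\|\boldsymbol z\circ\boldsymbol\xi\|\le\|\boldsymbol\omega\circ(\boldsymbol\xi-\boldsymbol\zeta)\|\qquad\text{for all }\boldsymbol\xi\in\mathcal H^\star.
$$

Hence a nearest point of $\mathcal A_0$ is also a nearest point of $\mathcal A_1$. In particular, $\boldsymbol\zeta$ belongs to both families or to neither.

By the monotonicity of $\Phi$, the maximum in (4) is attained at $\boldsymbol\zeta$ or at a nearest point of $\mathcal A_b$. Let the answers in instance 0 always be of this form. Under the above event, the same answer is valid in instance 1, and we let it be returned there.

*Conclusion.* Consider a method with at most $B$ queries, and fix its random choices. The queries it makes in instance 0 do not depend on the permutations. By a union bound, it receives the same answers in instance 1 with probability at least $1-1/B\ge1/2$.

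Let $x_0$ be its output in instance 0. If $\mathbb E[x_0]\ge1/2$, its expected cost there is at least $(B/4)v(q)$. Otherwise, $\mathbb E[1-\hat x]\ge1/4$ in instance 1, on average over the permutations. For some fixed permutations, its expected cost is then at least $(B/8)v(q)$. Since $\ln\phi=\Theta(G)$, we have $B/8\ge\phi^\nu$ for some $\nu>0$ and all large $G$. ∎

**Proof of the asymptotic formula in Theorem 1.** Put $y=\ln(1/p)$. For $y\ge2$, the choice $e^\ell=\sqrt{y/(2p)}$ and the bound $\Psi(\ell)\le pe^\ell$ give $q_{\mathrm U}(p)\le\sqrt{8p/y}$.

Conversely, let $p$ be small. The expression defining $q_{\mathrm U}$ exceeds $\sqrt p$ if $e^\ell<1/\sqrt p$. It also does so if $e^\ell>y^2/\sqrt p$, because $\Psi(\ell)/\ell$ is increasing and is asymptotic to $2y\sqrt p$ at that endpoint. In the remaining range, $\ell\sim y/2$ and $\Psi(\ell)\sim pe^\ell$ uniformly. There the expression is

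$$
(1+o(1))\big(e^{-\ell}+2pe^\ell/y\big)\ge(1-o(1))\sqrt{8p/y}.\qquad∎
$$

**Proof of Theorem 4.** Fix one discount vector $\boldsymbol w$, and let $z_j=\ln(1/w_j)$. The max-flow min-cut theorem gives

$$
T_t(\boldsymbol x):=g\big[1-\mathrm{flow}(\min\{\boldsymbol x,\boldsymbol z/t\})\big]_+=\max_{\boldsymbol\xi}\Big\{\mathcal Q(\boldsymbol x,\boldsymbol\xi)-\frac gt\,\boldsymbol z^\top\boldsymbol\xi\Big\}.
$$

*The value of (8).* For $s\ge0$, let $d_s$ be the least value of $\boldsymbol z^\top\boldsymbol\xi$ over states with $\mathcal Q(\boldsymbol x,\boldsymbol\xi)>s$, or $\infty$ if there is none. Since $\mathcal Q\le g$, the inequality $T_t(\boldsymbol x)>s$ implies $t\ge d_s$. With $w'_j=w_j^\lambda$, we obtain

$$
\sum_t\sigma_t\,\mathbb I[T_t(\boldsymbol x)>s]\le e^{-\lambda d_s}\le\mathbb P_{\boldsymbol w'}\big(\mathcal Q(\boldsymbol x,\cdot)>s\big).
$$

Integration over $s$ gives $\sum_t\sigma_tT_t(\boldsymbol x)\le\mathbb E_{\boldsymbol w'}[\mathcal Q(\boldsymbol x,\cdot)]$. By Proposition 1(i),

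$$
\mathbb E[w_j^\lambda]\le\int_0^\infty\lambda s^{\lambda-1}\min\{1,2p_j/s\}\,ds=\frac{(2p_j)^\lambda}\gamma,
$$

so $\mathbb E[w'_j]\le q_j$. By multilinearity, the optimal value $v_{\rm LP}$ of (8) satisfies $\mathbb E[v_{\rm LP}]\le v(\boldsymbol q)$.

*The scaled solution.* Let $\boldsymbol\xi$ minimize $d=\boldsymbol z^\top\boldsymbol\xi$ among states with $\mathcal Q(\hat{\boldsymbol x},\boldsymbol\xi)>0$. Then $Z(\mathcal Q(\hat{\boldsymbol x},\cdot),\boldsymbol w)\le ge^{-d}$. Indeed, either $d=0$, or the loss vanishes at the center and Lemma 1 applies.

In state $\boldsymbol\xi$, some cut has surviving $\hat{\boldsymbol x}$-capacity below one. None of its surviving arcs was truncated at one, so its surviving $\boldsymbol x^\star$-capacity is below $\gamma/2$. For $t=\lfloor d/\lambda\rfloor+1$, it follows that

$$
T_t(\boldsymbol x^\star)\ge g\Big(1-\frac\gamma2-\lambda\Big)=\frac{g\gamma}2,\qquad\sigma_t\ge(1-e^{-\lambda})e^{-\lambda}e^{-d}\ge\frac{e^{-d}}5,
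$$

where we used $\lambda\in[1/2,1]$. If $t\le\lceil2\ln\phi\rceil$, this term occurs in (8), and $ge^{-d}\le(10/\gamma)\sigma_tT_t(\boldsymbol x^\star)$. Otherwise, $d\ge\ln\phi$ and $ge^{-d}\le1$.

Averaging over the $K$ discount vectors and adding $\boldsymbol c^\top\hat{\boldsymbol x}\le(2/\gamma)\boldsymbol c^\top\boldsymbol x^\star$ yields $\hat J(\hat{\boldsymbol x})\le(10/\gamma)v_{\rm LP}+1$. Theorem 3 with $a=1$, $\delta=1/6$ and $\beta=1/\phi$ now gives

$$
\mathbb E[J_{\boldsymbol p}(\hat{\boldsymbol x})]\le2\,\mathbb E[\hat J(\hat{\boldsymbol x})]+1\le\frac{20}\gamma v(\boldsymbol q)+3\le\frac{22}\gamma v(\boldsymbol q).\qquad∎
$$
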